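\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{bdiag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
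\newtheorem{remark}{Remark}

\title{Exact Covariance Steering with Multiplicative Noise\\ and a Free Horizon Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which state covariances can be reached, in some finite number of steps, by a time-invariant discrete-time linear system with white noise, full state information and unconstrained inputs. For each fixed horizon, feasibility of this exact covariance steering (CS) problem is a semi-definite program (SDP). With additive noise alone, the free-horizon question can be answered in polynomial time. We prove that either state or control multiplicative noise makes it undecidable. Specifically, there is a fixed controllable pair $(A,B)$ for which one scalar state multiplicative noise, with a suitably chosen coefficient matrix of arbitrarily small norm, makes the set of rational covariances reachable from the identity noncomputable. The same holds for a fixed, stable, fully actuated system with 17 states, finitely many control multiplicative noises and nondegenerate additive noise. Both results hold for every policy class between deterministic linear state feedback and all randomized causal policies. They persist when the target need only be met within a prescribed strict entrywise tolerance. For these systems, the horizon needed to reach a reachable target has no computable bound.
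\end{abstract}

\section{Introduction}
This paper is about the question that precedes every optimal covariance steering (CS) problem: can the state covariance be brought to the desired value in finite time at all? For the state of a deterministic linear system, the corresponding question is settled by linear algebra and an orbit computation \cite{KL}. For the covariance of a system with additive noise, there is an explicit description of the reachable set \cite{LT-reach}. With multiplicative noise, the second moments still evolve linearly and every fixed horizon still gives a convex problem. It is therefore natural to look for a rank condition, a finite family of linear matrix inequalities (LMIs), or at least a bound on the horizons that have to be tried. We show that no effective criterion of any kind exists in general.

\textit{Literature Review:} Covariance control began with the assignment of stationary covariances \cite{HS}. In continuous time with additive noise, controllability of $(A,B)$ allows steering between any two positive definite covariances \cite{CGP}. This remains true when a scalar noise multiplies the whole state \cite{LT-mult}. In discrete time with additive noise, Liu and Tsiotras \cite{LT-reach} characterize the reachable covariances for every horizon. CS with a free final time is studied in \cite{Pil,SLGT}.

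Balci and Bakolas \cite{BB} introduced finite-horizon discrete-time CS with both state and control multiplicative noise. They distinguish a relaxed problem, in which the terminal covariance is bounded from above, from the exact problem. They solve the former by an SDP, build a two-step method for the latter on it, and observe that exact steering can require randomization. For a fixed horizon and randomized policies, the exact problem has a lossless SDP formulation in the second moments \cite{Gat,WGT}. These formulations test one horizon at a time and give no rule for when to stop.

Undecidability is familiar for switched, saturated and piecewise linear systems \cite{BT}, and for linear systems whose inputs lie in a finite union of affine subspaces \cite{FOPSW}. The systems considered here have no switching, no input constraints and no hidden state. Three earlier ideas are related to our proof. Smale \cite{Sma} placed arbitrary dynamics on an unordered invariant set of a competitive system. Balaji et al.\ \cite{BKNPS} carried out computations inside a Bellman recursion. Kilian and Siegelmann \cite{KS} kept analog counters accurate by restoring them repeatedly. Undecidability of positivity along polynomial orbits was proved recently in \cite{Pos}, where errors are controlled by squaring the coordinates at every step. We need bounded orbits and a halting test with a uniform margin, so we give a separate construction.

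\textit{Main Contributions:} All results concern time-invariant systems with rational data, zero initial and terminal means, and a free horizon. First, we note that \cite{LT-reach} and \cite{KL} together decide exact CS in polynomial time when the noise is additive. Second, we prove that exact CS is undecidable for one fixed, fully actuated system with control multiplicative and additive noise (Theorem~\ref{t:control}). Third, we prove that it is undecidable for a fixed controllable bank of delay lines perturbed by a single, suitably placed and arbitrarily weak state multiplicative noise (Theorem~\ref{t:state}). In both theorems the initial covariance is the identity, and only the target varies. The target is diagonal and positive definite. The reachable sets of these systems are not semialgebraic, and their minimum steering times have no computable bound.

\textit{Organization of the Paper:} Section~\ref{s:form} states the decision problems. Section~\ref{s:main} treats additive noise, develops the common tools, and proves the two theorems in Subsections~\ref{ss:control} and~\ref{ss:state}. Section~\ref{s:ex} shows the mechanism on a small example, and Section~\ref{s:conc} concludes.

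\section{Problem Formulation}\label{s:form}
\subsection{Notation}
We write $\Sym_n$ for the real symmetric $n\times n$ matrices, $\succeq$ for the L\"owner order, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Diagonal and block diagonal matrices are written with $\diag$ and $\bdiag$. A matrix, polynomial or form is \emph{rational} if its coefficients are in $\Q$. The $t$-th iterate of a map $f$ is $f^t$. We often use the following fact: a rational positive semi-definite quadratic form in $r$ variables is a sum of $4r$ squares of rational linear forms. It follows from completion of squares and Lagrange's four-square theorem.

\subsection{Problem Setup and Formulation}
We study the time-invariant case of the model in \cite{BB}, without drift:
\begin{equation}\label{e:sys}
x_{k+1}=\Big(A+\sum_{\ell=1}^M\delta_{k,\ell}\bar A_\ell\Big)x_k+\Big(B+\sum_{\ell=1}^M\gamma_{k,\ell}\bar B_\ell\Big)u_k+w_k .
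\end{equation}
Here $x_k\in\R^n$ and $u_k\in\R^m$. The variables $x_0,\delta_{k,\ell},\gamma_{k,\ell},w_k$ are independent with zero mean. The scalars $\delta_{k,\ell},\gamma_{k,\ell}$ have unit variance, $\Cov(w_k)=W\succeq0$, and $\Cov(x_0)=\Sigma_0\succ0$. The distributions are otherwise arbitrary.

Let $\Pi$ be the class of policies in which each $u_k$ is a square-integrable function of $x_0$, the noises before time $k$, and an independent random seed. Let $\Pi^{sf}\subset\Pi$ consist of the deterministic laws $u_k=K_kx_k$ with real gains. A policy \emph{reaches} $\Sigma$ at time $N$ if $\E x_N=0$ and $\Cov(x_N)=\Sigma$. Let $\cR_N$ be the set of matrices reached at time $N$ by policies in $\Pi$, and let $\cR=\bigcup_{N\ge1}\cR_N$.

\begin{problem}[Exact CS with Free Horizon]\label{p:exact}
Given rational system matrices and rational $\Sigma_0,\Sigma_{\rm d}\succ0$, decide whether $\Sigma_{\rm d}\in\cR$.
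\end{problem}

\begin{problem}[CS with Tolerance and Free Horizon]\label{p:tol}
Given the same data and a rational $\Delta>0$, decide whether some $\Sigma\in\cR$ satisfies $|(\Sigma-\Sigma_{\rm d})_{ij}|<\Delta$ for all $i,j$.
\end{problem}

\begin{remark}\label{r:sdp}
The second moment of $x_{k+1}$ is an affine function of that of $(x_k,u_k)$. Every positive semi-definite value of the latter with the correct state block is realized by linear feedback plus an independent zero-mean term \cite{Gat,WGT}. Hence $\cR_N$ is the projection of an explicit rational LMI set. For each fixed $N$, both problems are therefore decidable by Tarski's procedure.
\end{remark}

Fix a register machine for which the set $\cH$ of inputs $e\in\{0,1,\dots\}$ on which it halts is undecidable \cite{Min}. Its instructions increment a register, test a register for zero, decrement a nonzero register, or halt.

\begin{definition}\label{d:enc}
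A system \eqref{e:sys} with $\Sigma_0=I$ \emph{encodes halting} if, for every rational $\Delta>0$, one can compute from $e$ rational diagonal matrices $\Sigma^e,\tilde\Sigma^e\succ0$ with the following properties.
\begin{itemize}
\item[(a)] If $e\in\cH$, a policy in $\Pi^{sf}$ reaches $\Sigma^e$, and a policy in $\Pi^{sf}$ reaches $\tilde\Sigma^e$ within tolerance $\Delta$.
\item[(b)] If $e\notin\cH$, no policy in $\Pi$ does either, at any time.
\end{itemize}
\end{definition}

For such a system, Problems~\ref{p:exact} and~\ref{p:tol} are undecidable with the target as the only input. This stays true if $\Pi$ is replaced by any class between $\Pi^{sf}$ and $\Pi$.

\section{Main Results}\label{s:main}
The supporting hyperplanes of $\cR_N$ are found by minimizing $\E[x_N\T\Lambda x_N]$, that is, by a Riccati recursion started at $\Lambda$. An exact terminal constraint allows $\Lambda$ to be indefinite. We will construct indefinite weights $\Lambda(s)$ on which this recursion runs a machine backward from the terminal time. If the machine never halts, $\Lambda(s)$ separates a certain target from every $\cR_N$. If it halts, the controller can cross the separating hyperplane by an exponentially small amount, and we show that this suffices to hit the target exactly. We begin with the case in which none of this can happen.

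\subsection{Additive Noise}
\begin{proposition}\label{pr:add}
If all $\bar A_\ell$ and $\bar B_\ell$ vanish, Problem~\ref{p:exact} is decidable in polynomial time.
\end{proposition}
\begin{proof}
Let $P_i$ be the orthogonal projector onto $(\operatorname{range}[B,AB,\dots,A^{i-1}B])^\perp$, with $P_0=I$. Put $W_i=\sum_{l=0}^{i}A^lW(A^l)\T$ and $\Sigma^\circ_N=A^N\Sigma_0(A^N)\T+W_{N-1}$. By \cite[Theorem 3]{LT-reach}, $\Sigma_{\rm d}\in\cR_N$ if and only if
\[
P_N(\Sigma_{\rm d}-\Sigma_N^\circ)P_N=0,\qquad P_i(\Sigma_{\rm d}-W_i)P_i\succeq0\quad(0\le i<N).
\]
Test the horizons $N\le n$ directly. Since $P_i=P_n$ for $i\ge n$, the inequalities with $i\ge n$ follow from the equality. Those with $i<n$ do not depend on $N>n$. Since $P_nA=P_nAP_n$, the matrices $P_n\Sigma_N^\circ P_n$ form an orbit of a rational affine map. It remains to decide whether this orbit contains $P_n\Sigma_{\rm d}P_n$ at some $N>n$. After a constant coordinate is appended, this is the orbit problem for a rational matrix, which is solvable in polynomial time \cite{KL}.
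\end{proof}

\subsection{A Machine with Bounded Polynomial Dynamics}
For $s\in\R^3$, let $\bar s=(1,s)\in\R^4$, and let $Y(s)=\bar s\bar s\T/|\bar s|^2$ be the projector onto $\bar s$. Put $s^e=(1,2^{-2^e},1)$.

\begin{lemma}\label{l:machine}
There are a rational polynomial map $f:\R^3\to\R^3$, a compact set $\Omega$, a rational $F\in\Sym_4$ and $\varphi_0>0$ such that $f^t(s^e)\in\Omega$ for all $t,e\ge0$, and $\varphi(s)=\tr(FY(s))$ has the following properties. If $e\notin\cH$, then $\varphi(f^t(s^e))>0$ for all $t$. If $e\in\cH$, then $\varphi(f^t(s^e))\le-\varphi_0$ for all large $t$.
\end{lemma}
\begin{proof}
\textit{Step 1: a normal form.} Consider machines with two counters $c_1,c_2$ and states $1,\dots,J$. A state $j$ has an active counter $a(j)\in\{1,2\}$, an integer $d(j)\ge0$, and successors $\sigma(j),\tau(j)$ with $a(\sigma(j))=a(j)\ne a(\tau(j))$. If the active counter is positive, it is decremented, $d(j)$ is added to the other counter, and the state becomes $\sigma(j)$. Otherwise the state becomes $\tau(j)$, and this step ends a \emph{pass}.

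Such a machine simulates the register machine through Minsky's encoding \cite{Min}. At the start of a pass, the active counter holds $\prod_ip_i^{R_i}$ and the other holds $0$, where the $R_i$ are the registers and the $p_i$ are the primes. A pass in one state with $d=p_i$ increments $R_i$. A pass through a cycle of $p_i$ states with $d=1$ copies the number, and its last state reveals whether $R_i=0$. The same cycle with $d=1$ in one state and $d=0$ in the others decrements a nonzero $R_i$. Take two copies of each block, one for each active counter. On halting, enter the states $J-1,J$, which have $d=1$, are fixed by $\sigma$ and are exchanged by $\tau$. Start in state $1$ with $a(1)=1$ and counters $(2^e,0)$.

\textit{Step 2: the map.} For $g:\{1,\dots,J\}\to\Q$, let $\hat g$ be a rational polynomial with $\hat g(j)=g(j)$ and $\hat g'(j)=0$ for all $j$. Then $\hat g(q)=g(j)+O((q-j)^2)$ for $|q-j|\le1/4$. Let $(\iota_i(j),m_i(j))$ equal $(1,2)$ if $i=a(j)$, and $(0,2^{-d(j)})$ otherwise. For $\nu\in(0,1]$, choose a rational polynomial $\chi$ with
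\[
|\chi(r)|\le\nu r^2\ \text{ on }[0,0.6],\qquad|\chi(r)-1|\le\nu r^2\ \text{ on }[0.8,1.2].
\]
It exists by the Weierstrass theorem applied to $\chi(r)/r^2$. On both intervals $|\chi(r)|\le3r$. For $s=(q,r_1,r_2)$, put $\zeta_i=\hat\iota_i(q)\chi(r_i)$ and $\zeta=\zeta_1+\zeta_2$. Define $f(s)=(q^+,r_1^+,r_2^+)$ by
\begin{equation}\label{e:f}
q^+=(1-\zeta)\hat\sigma(q)+\zeta\hat\tau(q),\qquad r_i^+=\zeta_i+\big[\zeta_{3-i}+(1-\zeta)\hat m_i(q)\big]r_i .
\end{equation}

\textit{Step 3: the error in one step.} Say that $s$ \emph{tracks} $(j,c_1,c_2)$ if $|q-j|\le1/4$ and $\varrho_i:=2^{c_i}r_i\in[0.8,1.2]$ for $i=1,2$. In that case let $a=a(j)$ and $\eta=\nu2^{-c_a}+(q-j)^2$. Let $\zeta_i^*=1$ if $i=a$ and $c_a=0$, and $\zeta_i^*=0$ otherwise. The bounds on $\chi$ and $\hat\iota_i$ give $\zeta_i=\zeta_i^*+O(\eta r_i)$, uniformly in $\nu$. Let $j^+$ be the next state, and compute $\varrho_i^+$ from $r_i^+$ and the next counters. Substitution in \eqref{e:f} gives a constant $C\ge1$, independent of $\nu$, such that
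\begin{equation}\label{e:err}
|q^+-j^+|\le C\eta,\qquad|\varrho_i^+-\varrho_i|\le C\eta\ \text{ if }\zeta_i^*=0,\qquad|\varrho_i^+-1|\le C\eta\ \text{ if }\zeta_i^*=1 .
\end{equation}
Thus the old error in a counter is erased whenever that counter ends a pass.

\textit{Step 4: errors do not accumulate.} Take $\nu\le1/(70C^2)$. The point $s^e$ tracks the initial configuration without error. Suppose that tracking holds up to time $t$. Let $b_l\le\nu$ be the value of $\nu2^{-c_a}$ at time $l$. Then $\eta_0=b_0$ and $\eta_{l+1}\le b_{l+1}+C^2\eta_l^2$ for $l\le t$. By induction, $\eta_l\le2\nu$ and $\eta_{l+1}\le b_{l+1}+\eta_l/2$.

The active counter falls by one at each step of a pass before the last, so the $b_l$ of a pass sum to at most $2\nu$. Over any stretch of times up to $t$ that lies within two consecutive passes, the $\eta_l$ therefore sum to at most $2(2\nu+4\nu)=12\nu$. Each counter ends every second pass. By \eqref{e:err}, at time $t+1$ we have $|\varrho_i-1|\le14C\nu\le0.2$ and $|q-j|\le2C\nu\le1/4$. So tracking holds forever.

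Finally, take $\Omega=[0,J+1]\times[0,1.2]^2$ and define $F$ by $\bar s\T F\bar s=J-3/2-q$. This quantity is at least $1/4$ before halting and at most $-1/4$ afterwards.
\end{proof}

\subsection{Computing by Quadratic Minimization}
A step of dynamic programming is concave in the weight matrix, whereas $f$ has no such property. We get around this by working with vectors of constant norm. On them, a convex quadratic agrees with a constant plus a concave quadratic.

A \emph{pencil} is a symmetric matrix $\Phi(s)$ whose entries are rational linear combinations of the entries of $Y(s)$. Rational constants are included, since $\tr Y=1$. We write $\Phi(s)[y,v]$ for its quadratic form at $(y,v)\in\R\times\R^r$, where $r\ge0$. A function $h:\R^3\to\R$ is \emph{representable} if some pencil satisfies, for all $s$ and $y$,
\begin{equation}\label{e:rep}
\Phi(s)[0,v]>0\ \ (v\ne0),\qquad\min_v\Phi(s)[y,v]=h(s)y^2 .
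\end{equation}
The minimizer is then linear in $y$ and continuous in $s$.

\begin{lemma}\label{l:alg}
There is a $\Q$-algebra $\cB$ of representable functions that contains the entries of $Y$ and of $Y\circ f$, and contains $1/(1+|b|^2)$ for every vector $b$ with entries in $\cB$.
\end{lemma}
\begin{proof}
Sums and positive rational multiples of representable functions are representable. Hence $\cA=\{h:\ h\text{ and }-h\text{ are representable}\}$ is a $\Q$-vector space containing $1$ and the entries of $Y$.

First, $h$ is still representable if \eqref{e:rep} holds for a symmetric $\Phi$ with entries in $\cA$. Indeed, polarization gives $\Phi(s)[y,v]=\sum_ih_i(s)g_i(y,v)^2$ with $h_i\in\cA$ and rational linear forms $g_i$. Replace each term by $\Phi_i(s)[g_i(y,v),v_i]$, where $\Phi_i$ represents $h_i$ and $v_i$ is a new variable. The result is a pencil with the same minimum. At $y=0$ it is at least $\Phi(s)[0,v]$. It can therefore vanish only if $v=0$, and then only if every $v_i=0$.

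Next, let $a$ be a vector with entries in $\cA$, and suppose that $|a|^2$ belongs to $\cA$ and is everywhere positive. For a rational linear form $g$, the function
\[
-g(a)^2/|a|^2=\min_v\big(|a|^2v^2+2g(a)v\big)
\]
is representable by the preceding paragraph. Let $Q$ be any rational quadratic form. For a large integer $c$, the form $c|a|^2-Q(a)$ is a sum of squares $\sum_ig_i(a)^2$ of rational linear forms. So $Q(a)/|a|^2=c-\sum_ig_i(a)^2/|a|^2$ is representable. The same applies to $-Q$. Thus the entries of $aa\T/|a|^2$ lie in $\cA$, and their squares sum to $1$.

Define $\cB\subset\cA$ as the $\Q$-span of the entries of all vectors over $\cA$ whose squared norm is a positive rational constant. It contains $1$, the entries of $Y$, and the entries of every matrix $aa\T/|a|^2$ just considered. Taking for $a$ the concatenation of two vectors of constant norm shows that $\cB$ is closed under products. Consequently, $aa\T/|a|^2$ has entries in $\cB$ for every nowhere vanishing vector $a$ over $\cB$.

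The choice $a=(1,b)$ gives $1/(1+|b|^2)\in\cB$. For $D\ge\deg f$, the entries of $a=(1,f(s))/|\bar s|^{2D}$ are rational polynomials in the first row of $Y(s)$, and $aa\T/|a|^2=Y(f(s))$.
\end{proof}

\subsection{From Weights to Exact Targets}\label{ss:target}
Fix a rational basis $E_1,\dots,E_{10}$ of $\Sym_4$ with $I\preceq E_i\preceq2I$. For a rational $\omega\in(0,1/10]$, put $E_0=-\omega\sum_{i=1}^{10}E_i$. Index $\R^{11}$ by $0,\dots,10$ and define, for $X\in\Sym_{11}$,
\[
\cM(X)=\sum_{i=0}^{10}X_{ii}E_i,\qquad\lambda_i(s)=\tr(E_iY(s)),\qquad\Lambda(s)=\diag(\lambda_0(s),\dots,\lambda_{10}(s)).
\]
Then $1\le\lambda_i\le2$ for $i\ge1$, $-20\omega\le\lambda_0<0$, and
\begin{equation}\label{e:dual}
\tr(\Lambda(s)X)=\tr\big(Y(s)\cM(X)\big).
\end{equation}
On diagonal matrices, $\cM$ is onto $\Sym_4$ and its kernel is spanned by $\Theta=\diag(1,\omega,\dots,\omega)$. Moreover $\cM(I)\succ0$, $\tr\Theta\le2$, and $\|\cM(X)\|\le2\tr X$ for $X\succeq0$.

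The next lemma turns quadratic forms into noise channels.

\begin{lemma}\label{l:chan}
Let $Q:\R^r\to\Sym_4$ have rational quadratic forms as entries. There are $44r$ matrices $G_\ell\in\Q^{11\times r}$, each with at most one nonzero row, such that $\sum_\ell G_\ell zz\T G_\ell\T\succ0$ for $z\ne0$ and $\cM(\sum_\ell G_\ell zz\T G_\ell\T)=Q(z)$.
\end{lemma}
\begin{proof}
Write $Q(z)=\sum_{i=0}^{10}Q_i(z)E_i$ with $Q_0=0$. Adding $c\Theta_{ii}|z|^2$ to every $Q_i$ does not change the sum, and makes all the $Q_i$ positive definite for a large integer $c$. Write each as a sum of $4r$ squares of rational linear forms. Place each linear form belonging to $Q_i$ in row $i$ of its own matrix.
\end{proof}

Note that $G_\ell ZG_\ell\T$ is diagonal for every $Z$. Both of our systems have an input $p=(p^1,p^2,p^3)\in\R^4\times\R\times\R$ that serves to inject variance. Let $H_\ell$ be the matrices given by Lemma~\ref{l:chan} for $Q(p)=p^1(p^1)\T+(p^2)^2F$. Put
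\begin{equation}\label{e:fill}
\cD(S,b,r)=\sum_\ell H_\ell\bdiag(S,b,r)H_\ell\T,\qquad\text{so that}\qquad\cM(\cD(S,b,r))=S+bF .
\end{equation}
The matrix $\cD(0,0,1)$ is positive definite and lies in the kernel of $\cM$, so it is a positive multiple of $\Theta$. Hence $(S,r)\mapsto\cD(S,0,r)$ is a linear bijection from $\Sym_4\times\R$ onto the diagonal matrices. Also, for every $p$,
\begin{equation}\label{e:harmless}
\sum_\ell(H_\ell p)\T\Lambda(s)H_\ell p=(p^1)\T Y(s)p^1+(p^2)^2\varphi(s)\ge0\qquad\text{if }\varphi(s)\ge0 .
\end{equation}

We now define the targets. Let $X^*(s)$ be the unique diagonal matrix with
\begin{equation}\label{e:target}
\cM(X^*(s))=I-Y(s),\qquad X^*(s)_{00}=c_* .
\end{equation}
Here $c_*>1+\cD(2I,0,0)_{00}$ is a rational constant, large enough that every diagonal entry of $X^*(s)$ exceeds $\Delta$ for all $s$. Such a constant exists because $X^*(s)-c_*\Theta$ is bounded and independent of $c_*$. With $\Xi=\diag(-1,1,\dots,1)$, put $\tilde X(s)=X^*(s)-\Delta\Xi\succ0$. By \eqref{e:dual}, $\tr(\Lambda(s)X^*(s))=0$. Since $\Xi$ carries the signs of the $\lambda_i$, we obtain
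\begin{equation}\label{e:sep}
\tr(\Lambda(s)X)\le0\quad\text{if }X=X^*(s),\text{ or if }X\text{ is within tolerance }\Delta\text{ of }\tilde X(s).
\end{equation}

In both systems, the feedback that is optimal for $\Lambda(s)$ will act on second moments as $\beta^2\cT_s$, where $\beta$ is a design parameter. Here $\cT_s$ is a linear map on diagonal matrices that preserves $X\succeq0$, is continuous in $s$, does not depend on $\beta$, and satisfies
\begin{equation}\label{e:T}
\tr(\Lambda(s')\cT_sX)\ge\tr(\Lambda(f(s'))X)\quad(s'\in\R^3,\ X\succeq0),\qquad\text{with equality if }s'=s .
\end{equation}
By compactness, there is $\Gamma\ge1$ with $\tr(\cT_sX)\le\Gamma\tr X$ for $s\in\Omega$ and $X\succeq0$.

\begin{lemma}\label{l:land}
Let $\cT_s$ and $\Gamma$ be as above, $0<\beta\le1/(2\Gamma)$ and $0\le\bar w\le1/25$. Let $e\in\cH$, $s_t=f^t(s^e)$, and let $X\succeq0$ be diagonal. There is $b>0$ such that, for all large $j$, the recursion
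\begin{equation}\label{e:rec}
X^{(0)}=X+\cD(0,b,0),\qquad X^{(t)}=\beta^2\cT_{s_{j-t}}X^{(t-1)}+\bar w\Theta\quad(1\le t\le j)
\end{equation}
satisfies $X^{(j)}+\cD(S,0,r)=X^*(s^e)$ for some $S\succ0$ and $r>0$. For each such $j$, this equation remains solvable with $S\succ0$, $r>0$ after sufficiently small diagonal perturbations of $X^{(j)}$ and $X^*(s^e)$.
\end{lemma}
\begin{proof}
Take $b=(1+2\tr X)/\varphi_0$. By Lemma~\ref{l:machine} and \eqref{e:fill}, $\tr(\Lambda(s_j)X^{(0)})\le-1$ for large $j$. Write $X^{(j)}=U+V$, where
\[
U=\beta^{2j}\cT_{s_0}\cdots\cT_{s_{j-1}}X^{(0)},\qquad V=\bar w\sum_{i=0}^{j-1}\beta^{2i}\cT_{s_0}\cdots\cT_{s_{i-1}}\Theta .
\]
The equality in \eqref{e:T} and the bound $\beta\Gamma\le1/2$ give
\begin{equation}\label{e:U}
\tr(\Lambda(s_0)U)\le-\beta^{2j},\qquad(\tr U)^2\le4^{-j}\beta^{2j}(\tr X^{(0)})^2 .
\end{equation}
Since $\tr(\Lambda(s)\Theta)=0$ for all $s$, \eqref{e:T} also gives $\tr(\Lambda(s')V)\ge0$ for all $s'$, with equality at $s_0$. The multiples of the vectors $\bar s'$ are dense in $\R^4$. Hence \eqref{e:dual} yields $\cM(V)\succeq0$ and $\cM(V)\bar s_0=0$. From $\beta^2\Gamma\le1/4$ we get $\tr V\le8\bar w/3\le1/8$, so $\|\cM(V)\|\le1/4$.

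Take $j$ so large that $\tr U\le1/8$, and set $S=I-Y(s_0)-\cM(V)-\cM(U)\preceq2I$. Write $S$ in an orthonormal basis that starts with $\bar s_0/|\bar s_0|$. Its first diagonal entry is at least $\beta^{2j}$. The rest of its first column has norm at most $2\tr U$. Its lower block is at least $I/2$. The Schur complement of that block is thus at least $\beta^{2j}-8(\tr U)^2$, which is positive for large $j$ by \eqref{e:U}. So $S\succ0$.

The diagonal matrix $X^*(s_0)-X^{(j)}-\cD(S,0,0)$ lies in the kernel of $\cM$. Its $(0,0)$ entry is positive by the choice of $c_*$. It therefore equals $\cD(0,0,r)$ with $r>0$. The last claim holds because $(S,r)\mapsto\cD(S,0,r)$ is a linear bijection.
\end{proof}

\subsection{Control Multiplicative Noise}\label{ss:control}
If $B$ has rank $n$ and the noise is additive, every $\Sigma_{\rm d}\succeq W$ is reached in one step. Noise in the actuators changes this completely.

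\begin{theorem}\label{t:control}
There is a rational system \eqref{e:sys} that encodes halting and has $n=17$, $A$ diagonal with $\|A\|\le1/2$, $\operatorname{rank}B=n$, $W\succ0$, and $\bar A_\ell=0$ for all $\ell$.
\end{theorem}
\begin{proof}
\textit{Step 1: the noise costs.} Take $\omega=1/10$, $\bar w=1/25$, $\alpha_0=1/2$ and $\alpha_i=2$ for $i\ge1$. Put $d_i=\alpha_i^2\lambda_i-\lambda_i\circ f$. Then
\[
d_i=2+4\tr\big((E_i-I)Y\big)+\tr\big((2I-E_i)(Y\circ f)\big)\quad(i\ge1),\qquad d_0=\frac\omega4\sum_{i=1}^{10}(4\lambda_i\circ f-\lambda_i).
\]
The summands of $d_0$ have the form of $d_i$ with $Y$ and $Y\circ f$ exchanged. For rational $E\succeq0$, $\tr(EY)=\tr(YEY)$ is a sum of squares of elements of $\cB$, and so is $\tr(E(Y\circ f))$. Thus each $d_i$ is a positive rational multiple of $1+|b|^2$ for a vector $b$ over $\cB$. By Lemma~\ref{l:alg}, $h_i=\lambda_i\cdot(\lambda_i\circ f)/d_i$ is represented by a pencil $\Phi_i$. Since $\lambda_i+h_i=\alpha_i^2\lambda_i^2/d_i>0$, we have
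\begin{equation}\label{e:par}
\min_{v_i,v_i'}\Big(\lambda_i(s)(\beta\alpha_iy_i+v_i)^2+\Phi_i(s)[v_i,v_i']\Big)=\beta^2\alpha_i^2\frac{\lambda_ih_i}{\lambda_i+h_i}\,y_i^2=\beta^2\lambda_i(f(s))\,y_i^2 .
\end{equation}
The minimizer is $(v_i,v_i')=\beta\kappa_i(s)y_i$, with $\kappa_i$ continuous and independent of $\beta$.

\textit{Step 2: the system.} Let $z=(v,v')$ collect all the $v_i$ and $v_i'$. Pencils are linear in $Y$, so $\sum_i\Phi_i(s)[v_i,v_i']=\tr(Y(s)Q(z))$ for a rational quadratic map $Q$. Let $G_1,\dots,G_L$ be its matrices from Lemma~\ref{l:chan}. Take the state $x=(y,\xi)\in\R^{11}\times\R^6$, the input $u=(v,v',p,v'')$, and
\begin{align*}
y_{k+1}&=\beta\diag(\alpha_0,\dots,\alpha_{10})y_k+v_k+\sum_\ell\gamma_{k,\ell}G_\ell z_k+\sum_\ell\gamma_{k,L+\ell}H_\ell p_k+w_k',\\
\xi_{k+1}&=v_k''+w_k'',
\end{align*}
where $w_k=(w_k',w_k'')$ has covariance $W=\bdiag(\bar w\Theta,I_6)$. Let $X_k=\E[y_ky_k\T]$.

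For any policy, $\tr(\Lambda(s)X_{k+1})$ is the expected sum over $i$ of the expressions minimized in \eqref{e:par}, plus the expectation of the left side of \eqref{e:harmless}. The additive noise contributes $\bar w\tr(\Lambda(s)\Theta)=0$. Under the feedback $(v_i,v_i')=\beta\kappa_i(s)y_i$, and with $p_k$ and $w_k'$ omitted, a diagonal $X_k$ is sent to a diagonal matrix $\beta^2\cT_sX_k$. By \eqref{e:par}, these maps satisfy \eqref{e:T}. Fix a rational $\beta\in(0,1/(4\Gamma)]$, and set
\[
\Sigma^e=\bdiag(X^*(s^e),I_6),\qquad\tilde\Sigma^e=\bdiag(\tilde X(s^e),I_6).
\]

\textit{Step 3: $e\notin\cH$.} By \eqref{e:par} and \eqref{e:harmless}, every policy satisfies $\tr(\Lambda(s)X_{k+1})\ge\beta^2\tr(\Lambda(f(s))X_k)$ whenever $\varphi(s)\ge0$. This applies along the whole orbit of $s^e$. Since $\cM(I)\succ0$,
\[
\tr(\Lambda(s^e)X_N)\ge\beta^{2N}\tr\Lambda(f^N(s^e))>0\qquad\text{for all }N .
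\]
If $\E x_N=0$, then $X_N=\Cov(y_N)$, and \eqref{e:sep} gives property (b).

\textit{Step 4: $e\in\cH$.} Set $v_k''=0$. Then $\xi_k$ has covariance $I_6$ and is uncorrelated with $y_k$ at all times. The linear feedback $p_k=P^{1/2}\xi_k$ gives $p_k$ any desired covariance $P$. At time $0$ use $z_0=0$ and $P=\bdiag(0,b,0)$. At times $t=1,\dots,j$ use the feedback $\beta\kappa_i(s_{j-t})$. At these times take $P=0$, except that $P=\bdiag(S,0,r)$ at $t=j$. The second moments then follow \eqref{e:rec}, with $\cD(S,0,r)$ added in the last step. By Lemma~\ref{l:land}, suitable $b,j,S,r$ give a policy in $\Pi^{sf}$ that reaches $\Sigma^e$ at time $j+1$. By the last claim of that lemma, we can also make $X_{j+1}=X^*(s^e)-\Delta'\Xi$ for a small $\Delta'\in(0,\Delta)$. This reaches $\tilde\Sigma^e$ within tolerance $\Delta$.
\end{proof}

\subsection{State Multiplicative Noise}\label{ss:state}
A controllable system without noise reaches every $\Sigma_{\rm d}\succ0$ in $n$ steps. One weak scalar noise is enough to make its reachable set noncomputable.

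\begin{theorem}\label{t:state}
There is a controllable pair $(A,B)$, with entries in $\{0,1\}$ and $A$ nilpotent, such that for every $\varepsilon>0$ there is a rational $\bar A$ with $\|\bar A\|<\varepsilon$ for which
\begin{equation}\label{e:one}
x_{k+1}=(A+\delta_k\bar A)x_k+Bu_k
\end{equation}
encodes halting.
\end{theorem}
\begin{proof}
\textit{Step 1: the system.} Take a rational $\kappa$ with $0<\kappa<\min(\varepsilon,1)$, and let $\omega=\kappa^2/20$ and $\bar w=0$. Let $C\in\Q^{11\times11}$ have the entry $\kappa$ in row $1$, column $0$, and zeros elsewhere. Since $\lambda_0+\kappa^2\lambda_1\ge0$,
\begin{equation}\label{e:C}
\Lambda(s)+C\T\Lambda(s)C\succeq0\qquad\text{for all }s .
\end{equation}
By Lemma~\ref{l:alg}, each $\lambda_i\circ f$ is represented by a pencil $\Phi_i$. We take $\Phi_0$ to be $\omega$ times a fixed pencil, so that the sizes of the pencils do not depend on $\varepsilon$. Let $v'=K(s)y$ minimize $\sum_i\Phi_i(s)[y_i,v_i']=\tr(Y(s)Q(y,v'))$. The minimum is $y\T\Lambda(f(s))y$.

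Let $G_1,\dots,G_L$ list the matrices of Lemma~\ref{l:chan} for $Q$, followed by the $H_\ell$. Pad them with zero columns so that all act on $z=(y,v',p)$. Neither $L$ nor the dimension of $z$ depends on $\varepsilon$. Define $\cT_sX=\sum_\ell G_\ell ZG_\ell\T$, where $Z$ is the second moment of $(y,K(s)y,0)$ when $y$ has second moment $X$. These maps satisfy \eqref{e:T}.

We use the single noise at $L$ successive times in place of $L$ independent noises. The state consists of registers $a,y^0,\dots,y^L\in\R^{11}$ and $z^1,\dots,z^L$. The input is $u=(v,v',p)$. Write $y_k=y_k^L$ and $z_k=z^0_k=(y_k,v_k',p_k)$, and let
\begin{equation}\label{e:pipe}
\begin{aligned}
a_{k+1}&=v_k,& y^0_{k+1}&=(I+\delta_kC)a_k,\\
z^\ell_{k+1}&=z^{\ell-1}_k,\qquad& y^\ell_{k+1}&=y^{\ell-1}_k+\beta\delta_kG_\ell z^\ell_k\qquad(1\le\ell\le L).
\end{aligned}
\end{equation}
This has the form \eqref{e:one}. Without the noise it is a set of disjoint delay lines, each fed by its own input. So $(A,B)$ is controllable, has the stated form, and does not depend on $\varepsilon$. Also $\|\bar A\|=\max(\kappa,\beta\max_\ell\|G_\ell\|)$.

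Solving \eqref{e:pipe} gives, for $k\ge0$ and $0\le\ell\le L$,
\begin{equation}\label{e:sol}
y^\ell_{k+\ell+1}=(I+\delta_kC)a_k+\beta\sum_{i=1}^\ell\delta_{k+i}G_iz_k .
\end{equation}
Put $T=L+1$, and let $X_k,V_k,Z_k$ be the second moments of $y_k,a_k,z_k$. Under any policy, $(a_k,z_k)$ is independent of $\delta_k,\delta_{k+1},\dots$. Therefore
\begin{equation}\label{e:mom}
X_{k+T}=V_k+CV_kC\T+\beta^2\sum_{\ell=1}^LG_\ell Z_kG_\ell\T .
\end{equation}
The first $T$ values do not depend on the policy. For $0\le l\le L$,
\begin{equation}\label{e:init}
y_l=y_0^{L-l}+\beta\sum_{i=1}^{l}\delta_{i-1}G_{L-l+i}\,z_0^{L-l+1},\qquad X_l=I+\beta^2\sum_{\ell>L-l}G_\ell G_\ell\T .
\end{equation}
Fix a rational $\beta\in(0,1/(2\Gamma)]$ so small that $\|\bar A\|<\varepsilon$ and $\cM(X_l)\succ0$ for $0\le l\le L$.

With $X^*=X^*(s^e)$ and $Z^*=\bdiag(X^*,I)$, let $\Sigma^e$ be block diagonal with the blocks
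\begin{equation}\label{e:blocks}
a:\ I,\qquad y^\ell\ (\ell<L):\ I+CC\T+\beta^2\sum_{i=1}^{\ell}G_iZ^*G_i\T,\qquad y^L:\ X^*,\qquad z^\ell:\ Z^* .
\end{equation}
Obtain $\tilde\Sigma^e$ by replacing the $y^L$ block with $\tilde X(s^e)$. Both matrices are rational, diagonal and positive definite.

\textit{Step 2: $e\notin\cH$.} By \eqref{e:mom}, \eqref{e:C}, \eqref{e:rep} and \eqref{e:harmless}, every policy satisfies $\tr(\Lambda(s)X_{k+T})\ge\beta^2\tr(\Lambda(f(s))X_k)$ whenever $\varphi(s)\ge0$. For $N=l+tT$ with $0\le l\le L$, it follows that
\[
\tr(\Lambda(s^e)X_N)\ge\beta^{2t}\tr\big(\Lambda(f^t(s^e))X_l\big)>0 .
\]
Together with \eqref{e:sep}, this gives property (b).

\textit{Step 3: a randomized policy for $e\in\cH$.} Equation \eqref{e:mom} splits into $T$ recursions, one for each residue $l$ of $k$ modulo $T$. We steer them all to $X^*$. All random input terms below have zero mean and are independent of each other, of $x_0$ and of the noise.

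Begin with $v_k=0$. At time $l$, use $v'=0$ and a random $p$ with covariance $\beta^{-2}\bdiag(0,b_l,0)$. At the times $l+tT$, $1\le t\le j$, use $v'=K(s_{j-t})y$. At these times take $p=0$, except that $p$ has covariance $\beta^{-2}\bdiag(S_l,0,r_l)$ at $t=j$. Lemma~\ref{l:land} provides $b_l$, $S_l\succ0$, $r_l>0$ and a common $j$ such that $X_{l+(j+1)T}=X^*$ for every $l$. With $N=L+(j+1)T$, this reads
\begin{equation}\label{e:done}
X_{N-L}=\dots=X_N=X^* .
\end{equation}
Only $a_k$ and $(v_k',p_k)$ with $k\le N-T$ affect \eqref{e:done}. Add random terms of covariance $\eta I$ to these inputs, acting on $a_k$ through $v_{k-1}$ for $k\ge1$. By \eqref{e:mom}, this changes the $X_k$ by diagonal matrices that tend to zero with $\eta$. For small $\eta>0$, the last claim of Lemma~\ref{l:land} lets us restore \eqref{e:done} by adjusting $S_l$ and $r_l$. Finally, let $a_k$ for $N-T<k\le N$, and $(v_k',p_k)$ for $N-T<k<N$, be purely random with identity covariance.

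\textit{Step 4: the terminal covariance.} By \eqref{e:sol}, \eqref{e:done} and $z_N^\ell=z_{N-\ell}$, the diagonal blocks of $\Cov(x_N)$ are those in \eqref{e:blocks}. We check that the other blocks vanish.

Assign $v_{k-1}$ and the random part of $(v_k',p_k)$ to the residue of $k$. Assign $(a_0,y_0^L)$ to residue $0$, and $(y_0^{L-l},z_0^{L-l+1})$ to residue $l$ for $1\le l\le L$. By \eqref{e:sol} and \eqref{e:init}, $a_k$, $y_k$ and $z_k$ are linear in the variables assigned to the residue of $k$, with coefficients that depend only on the noise. Since $\Sigma_0=I$, quantities belonging to different residues are uncorrelated.

At time $N$, the registers form the pairs $(a_N,y_N)$ and $(y_N^{\ell-1},z_N^\ell)$, $1\le\ell\le L$. These belong to the distinct residues of $N$ and $N-\ell$. The two members of a pair are also uncorrelated. Indeed, $a_k$ does not enter $y_k$ or $z_k$, and every other term of \eqref{e:sol} carries a zero-mean factor independent of $z_k$. Hence $\Cov(x_N)=\Sigma^e$.

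We may instead steer the residue of $N$ to $X^*-\Delta'\Xi$ for a small $\Delta'\in(0,\Delta)$. This changes only the $y^L$ block, and reaches $\tilde\Sigma^e$ within tolerance $\Delta$.

\textit{Step 5: removing the randomization.} Both policies have the form $u_k=K_kx_k+n_k$, where $n_k$ has zero mean, is independent of $x_k$, and has positive definite covariance. Let $\Sigma_k=\Cov(x_k)$ and $\Psi_k=\Cov(Ax_k+Bu_k)$, so that $\Sigma_{k+1}=\Psi_k+\bar A\Sigma_k\bar A\T$. By controllability, $[A+BK_k,\ B]$ has rank $n$. Induction then gives $\Sigma_k\succ0$ for all $k$.

Let $P$ be the orthogonal projector onto $(\operatorname{range}B)^\perp$. Then $P\Psi_kP=PA\Sigma_kA\T P$, so $P\Psi_k^{1/2}O_k=PA\Sigma_k^{1/2}$ for some orthogonal $O_k$. Hence $\Psi_k^{1/2}O_k\Sigma_k^{-1/2}=A+BK_k'$ for some $K_k'$, and $(A+BK_k')\Sigma_k(A+BK_k')\T=\Psi_k$. The deterministic policy $u_k=K_k'x_k$ thus produces the same covariances, which proves property (a).
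\end{proof}

\begin{corollary}
For the systems constructed in Theorems~\ref{t:control} and~\ref{t:state}, with $\Sigma_0=I$, no computable function of a rational target $\Sigma_{\rm d}$ bounds $\min\{N:\Sigma_{\rm d}\in\cR_N\}$ for all rational $\Sigma_{\rm d}\in\cR$. Moreover, $\cR$ is not semialgebraic. In particular, it is not a finite union of projections of LMI sets, even with real coefficients.
\end{corollary}
\begin{proof}
A computable function that is defined on all rational targets and gives such a bound would decide $\cH$, by Remark~\ref{r:sdp}. For the second claim, note that $\Sigma^e$ is the value at $r=2^{-2^e}$ of a matrix whose entries are ratios of polynomials in $r$. If $\cR$ were semialgebraic, the values of $r$ giving a reachable matrix would form a finite union of points and intervals. Then $\cH$ would be finite or cofinite, and hence decidable.
\end{proof}

\begin{remark}
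For small $\varepsilon$, system \eqref{e:one} is mean-square stable with $u=0$, because $A$ is fixed and nilpotent. The relaxed constraint $\Cov(x_N)\preceq\Sigma_{\rm d}$ of \cite{BB} is then met for every $\Sigma_{\rm d}\succ0$ by waiting. Thus, for one and the same system, the relaxed free-horizon problem is always feasible while the exact one is undecidable.
\end{remark}

\begin{remark}
Replacing $A$ by $A+BK$ in \eqref{e:one} changes neither $\bar A$ nor the reachable sets. By pole placement, nilpotency and the zero-one entries of $A$ can therefore be traded for any prescribed rational characteristic polynomial. In particular, undecidability persists with $A$ invertible and no control multiplicative noise, which is the setting of \cite[Proposition 2]{BB}.
\end{remark}

\section{Illustrative Example}\label{s:ex}
The systems above are too large to simulate usefully, but the mechanism of Lemma~\ref{l:alg} can be checked by hand. Take five states $y_0,\dots,y_4$ and four inputs $u_1,\dots,u_4$. Let each next state $y_i^+$ be a sum of linear forms in $(y,u)$ multiplied by independent unit noises, as in \eqref{e:sol}. Choose the forms so that the conditional second moments of the $y_i^+$ are
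\begin{align*}
m_0&=|y|^2+2u_1^2+2u_2^2+4u_3^2+4u_4^2,\\
m_{1},m_2&=(y_2\pm u_2)^2+(y_3\pm u_3)^2+(y_4\pm u_4)^2,\\
m_{3},m_4&=(y_1\pm u_1)^2+(y_3\mp u_3)^2+(y_4\pm u_4)^2 .
\end{align*}
Let $\Lambda_\theta=\diag(1,c,-c,s,-s)$ with $c=\cos\theta$ and $s=\sin\theta$. The conditional expectation of $(y^+)\T\Lambda_\theta y^+$ is
\[
|y|^2+(2u_1^2+4sy_1u_1)+(2u_2^2+4cy_2u_2)+(4u_3^2+4(c-s)y_3u_3)+(4u_4^2+4(c+s)y_4u_4).
\]
It is strictly convex in $u$, and its minimum is
\[
y_0^2+(1-2s^2)y_1^2+(1-2c^2)y_2^2+(1-(c-s)^2)y_3^2+(1-(c+s)^2)y_4^2=y\T\Lambda_{2\theta}\,y .
\]
Every coefficient is concave in $(c,s)$, and yet on the unit circle the recursion doubles the angle. For $\Sigma_0=\diag(1,1,1,2,1)$ we obtain
\[
\min_{\Sigma\in\cR_N}\tr(\Lambda_\theta\Sigma)=1+\sin(2^N\theta).
\]
If $\theta/2\pi$ is irrational, the half-space $\tr(\Lambda_\theta\Sigma)<1$ can therefore be entered at time $N$ exactly when binary digit $N+1$ of the fractional part of $\theta/2\pi$ equals $1$.

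\section{Conclusion}\label{s:conc}
We have shown that free-horizon exact CS of time-invariant discrete-time systems is decidable in polynomial time under additive noise, and undecidable once either state or control multiplicative noise is allowed. The explicit theory of reachable covariances for additive noise thus has no effective counterpart for the general model. Solving the SDP for $N=1,2,\dots$ confirms every reachable target, but no algorithm recognizes all unreachable ones.

Two limits of these results should be stated. First, the dimension in Theorem~\ref{t:state}, and the numbers of inputs and noises in Theorem~\ref{t:control}, are fixed but very large. We do not know where decidability ends for small systems. Second, Problem~\ref{p:tol} compares the distance from $\Sigma_{\rm d}$ to $\cR$ with a sharp threshold. Our proofs leave open whether this distance can be approximated to any requested accuracy.

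\end{document}
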